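# When You Must Go Wide: An Exponential Gap Between Wide-Then-Narrow Training and Noisy-Gradient Training of Thin Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A good thin network is often obtained by training a wide one and then narrowing it. We prove that this detour can be exponentially cheaper than every way of training thin networks from noisy gradients, even when the cost of the wide network is counted.

We construct a task with $d$-dimensional Gaussian inputs and binary labels. From an explicit initialization that does not depend on the hidden target, a sine network of width $d+1$ learns it in polynomially many steps of plain gradient descent. Two steps of layerwise imitation then reduce this network to width one. In contrast, a learner that sees the labels only through noisy gradients of networks with at most $m$ first-layer units has cost $e^{\Omega(d-m)}$, measured in queries and precision. This holds for every depth, activation, loss, initialization and optimizer. For population gradients it remains true if the learner also distills the teacher's output with the square or cross-entropy loss.

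A second construction treats ReLU networks of equal depth $n$ and any width $m\ge3$, provided $n\gtrsim\log m\log^2d$. A teacher of width $2m+3$, with most weights frozen, learns in polynomial time and narrows to width 3. At width $m$, learning from noisy population gradients of the square or logistic loss costs $e^{\Omega(\min(n,d))}$.

## 1. Introduction

Deployed networks have to be small, yet the best small networks often descend from much larger ones. Zhou et al. (2020) turned this observation into a general method, "go wide, then narrow" (WIN). It trains a widened teacher, makes the thin student imitate the teacher's intermediate outputs block by block, and then fine-tunes. In their experiments WIN beats both direct training and knowledge distillation.

Their theory bounds the distance between teacher and student. For WIN the bound is linear in the depth, given a Lipschitz constant of the teacher. For direct training it is doubly exponential. Both are upper bounds, so they do not show that direct training is ever worse. Zhou et al. close by asking whether a different initialization or optimizer could make the teacher unnecessary.

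The familiar kinds of lower bound do not answer this question. Bad local minima or vanishing gradients for one training scheme say nothing about the next scheme. Statistical query and cryptographic lower bounds cover all schemes, but they apply to the teacher as well. Expressivity separations distinguish architectures, but they use targets that the weaker architecture cannot represent, so narrowing fails too.

We show that, for methods based on noisy gradients, the teacher cannot in general be removed. Our main task has a hidden direction $u\in\mathbb R^d$ and the following properties (Proposition 1 and Theorem 2).

- Gradient descent on a sine network of width $d+1$ learns it in polynomial time.
- Layerwise imitation turns that network into a student of width one.
- Polynomially many noisy gradients of networks with first-layer width $d-\omega(\log d)$ give no appreciable advantage over predicting zero. At width $d/2$ the cost is exponential.
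- Noisy population gradients of a square or cross-entropy distillation loss do not help, although the teacher's intermediate outputs reveal $u$ in one step.

Thus width one suffices for prediction, while the width needed for training is $(1+o(1))d$. The phenomenon does not require a first layer narrower than the input. Theorem 3 gives a gap that is exponential in the depth between ReLU networks of widths $m$ and $2m+3$ and equal depth, taking $d$ equal to that depth.

The key idea is to hide a clue where only the wide network can see it. Almost all of the regression function is one high-frequency neuron, which is easy to represent and hard to find. We add a small term that points toward this neuron, modulated by an oscillating *carrier*. Every gradient of a thin network is almost orthogonal to the modulated term. A wide network can compute the carrier, and its loss then has a long basin leading from the initialization to the solution. After training, the neurons that computed the carrier can be discarded.

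The tasks and the teachers' initializations are constructed for the purpose, and we claim nothing about natural data or i.i.d. initializations. Some noise in the gradients is unavoidable in such a result. Exact per-example gradients reveal the examples, after which an unrestricted optimizer could simulate the teacher.

Section 2 describes the algorithm and Section 3 states the results. Section 4 discusses related work and Section 5 concludes. All proofs are in the Appendix.

## 2. Algorithm

We specify the instance of WIN used in the main result. Throughout, $C$ and $c$ denote positive absolute constants, and $d$ exceeds an absolute constant. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ under the input distribution. Put $\lambda=d^{-C_0}$ for a large absolute constant $C_0$.

**Stage 1: Wide learning.** The teacher is fully connected, with hidden widths $d+1$ and $2$ and a fixed output multiplier:
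$$
B(x)=\lambda^{-2}\sum_{k=1}^2a_k\sin P_k(x),\qquad P_k(x)=e_k+\sum_{j=0}^dv_{kj}\sin(w_j\cdot x+b_j).
$$
Its first block is $(P_1,P_2)$. Let $q_1,\dots,q_d$ be any orthonormal basis. We initialize, for $j\ge1$,
$$
w_j=\lambda q_j,\quad b_j=\tfrac\pi2,\quad v_{1j}=-2\lambda^{-2},\quad v_{10}=v_{20}=\lambda^{-2},\quad e_1=2d\lambda^{-2},\tag{1}
$$
and set all other parameters to zero. At this point $P_1(x)\approx|x|^2$. All parameters are trained together with one constant step size.

**Stage 2: Narrow learning.** The student has one unit in each hidden layer:
$$
S(x)=a'\sin P'(x),\qquad P'(x)=\lambda^{-2}\sin(w'\cdot x).
$$
It starts from $w'=0$ and $a'=0$. Following Zhou et al., we insert a pair of linear maps after its first block, here $z\mapsto(z,z)$ and averaging. The student sees the teacher's block outputs and none of its trained weights.

**Stage 3: Merging.** The inserted maps compose to the identity. No fine-tuning is needed.

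> **Algorithm 1** (WIN for the sine network)
>
> 1. From (1), run $d^5$ steps of gradient descent on $\frac12\mathbb E(B(x)-y)^2$ with step size $\lambda^4$.
> 2. Take one gradient step in $w'$ on $\frac12\|P'-P_1\|^2+\frac12\|P'-P_2\|^2$ with step size $\lambda^4/2$.
> 3. Take one gradient step in $a'$ on $\frac12\|S-B\|^2$ with step size $2$. Return $S$.

## 3. Theoretical Analysis

We compare Algorithm 1 with a class of thin learners that may choose every parameter vector freely. Their only restriction is how they receive information about the labels.

### 3.1 Assumptions and Theoretical Results

Fix a set $U$ of $\lfloor e^{d/20}\rfloor$ unit vectors with $|u\cdot u'|\le\frac12$ for $u\ne u'$. Such a set exists because two independent uniform unit vectors violate this inequality with probability at most $2e^{-d/8}$.

**Assumption 1 (Task).** The input is $X=x\sim N(0,I_d)$, and the carrier is $R=|x|^2$. For a hidden $u\in U$, the label $y\in\{\pm1\}$ has conditional mean
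$$
f_u=\tfrac12g_u+\tfrac14h_u,\qquad g_u=\sin z_u,\qquad h_u=e^{-z_u^2/2}\sin(R+z_u),\qquad z_u=d\,u\cdot x .
$$

The excess square risk of a predictor $F$ is $\mathcal E(F)=\|F-f_u\|^2$. We have $\|h_u\|^2\le(1+2d^2)^{-1/2}\le1/d$. Hence the single neuron $\frac12g_u$ has excess risk $O(1/d)$, while the zero predictor has excess risk $\frac18+o(1)$.

**Assumption 2 (Access).** The learner knows everything except $u$, and has unlimited computation, memory and randomness. In each of $N$ adaptive rounds it chooses a network from an allowed class, all of its parameters, and a loss. It uses one of the following two oracles, and finally outputs an arbitrary function $\hat F$.

- *Population oracle with noise level $\tau$.* The learner also names one parameter. Since $y=\pm1$, the per-example derivative of the loss in this parameter has the form $\psi_0(X)+y\psi_1(X)$, and we require $\psi_0,\psi_1\in L^2$. The answer is its expectation plus independent $N(0,\tau^2\|\psi_1\|^2)$ noise.
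- *Stochastic oracle.* The network depends on $x$ only through $Wx$, where $W$ is its first weight matrix. On a fresh example its gradient is $(\delta x^\top,\delta')$, where the first part belongs to $W$ and both $\delta$ and $\delta'$ are functions of $(Wx,y)$. The pair $(\delta,\delta')$ is clipped to a norm $\Gamma$ chosen by the learner. The answer is the resulting gradient plus independent $N(0,(20\Gamma)^2)$ noise in every entry.

The noise of the first oracle has the order of the sampling error in a batch of $\tau^{-2}$ examples, so we regard $N/\tau^2$ as the cost. The second oracle covers noisy SGD with every batch size. Momentum, adaptive step sizes, restarts, layerwise schedules and initializations computed from earlier answers are all permitted.

**Limits of thin networks trained from scratch.** We say that a network has *first-layer width at most $m$* if it depends on $x$ only through $Wx$, with $W$ having at most $m$ rows. The rest of the network is arbitrary.

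**Proposition 1.** *Under Assumptions 1 and 2, let $u$ be uniform on $U$, and allow all networks of first-layer width at most $m<d$. Every learner that uses the population oracle satisfies*
$$
\mathbb E\,\mathcal E(\hat F)\ \ge\ \frac18-\frac1d-C\,\frac{\sqrt N}{\tau}\,e^{-(d-m)/60}.\tag{2}
$$
*For the stochastic oracle, (2) holds with $\tau=1$.*

**Breaking the barrier with a wide teacher.** We also let the thin learner add a distillation term to its loss. This may be the squared distance to $B(x)$, or the cross-entropy with the soft label $(1+B(x))/2$. In both cases the per-example derivative becomes $\psi_0+y\psi_1+B\psi_2$ with $\psi_2\in L^2$. The population oracle then adds noise of standard deviation $\tau\max(\|\psi_1\|,\|\psi_2\|)$.

**Theorem 2 (Main Result).** *Under Assumption 1, run Algorithm 1, allowing an arbitrary error of norm at most $d^{-13}$ in every gradient. For each $u\in U$, let $B_u$ and $S_u$ be the teacher and student from any one such run.*

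*(a) The teacher satisfies $\mathcal E(B_u)=O(1/d)$.*

*(b) The width-one student satisfies $\|S_u-B_u\|=O(1/d)$ and $\mathcal E(S_u)=O(1/d)$.*

*(c) Every learner that uses the population oracle on networks of first-layer width at most $m<d$ obeys (2), even if it may distill the output of $B_u$ as above.*

Applied to the teacher, either oracle provides accuracy $d^{-13}$ at polynomial cost with high probability (see the remark ending Appendix C). The whole pipeline is therefore polynomial. At first-layer width $d/2$, reaching excess risk $1/10$ costs $e^{\Omega(d)}$.

**Deep ReLU networks of any width.** We now add an independent coordinate $x_0\sim\mathrm{Unif}[0,1]$, so that $X=(x_0,x)$. We keep the formula for $f_u$ and change only the carrier.

**Theorem 3.** *Let $m\ge3$ and $n\ge C\log m\,\log^2d$. There is a carrier $R=R(x_0)$ with the following properties.*

*(a) A ReLU network with $n$ hidden layers of width at most $2m+3$, with an explicit initialization independent of $u$, reaches excess risk $O(1/d)$ in $d^5$ steps of gradient descent on the square loss. Gradient errors of norm $d^{-13}$ are allowed. Only $d+2$ weights are trained.*

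*(b) Two gradient steps of imitation give a ReLU network of the same depth and width 3 with excess risk $O(1/d)$.*

*(c) Consider any learner that uses the population oracle, with the square or logistic loss on the labels, on ReLU networks with at most $n$ hidden layers of width at most $m$. For $u$ uniform on $U$,*
$$
\mathbb E\,\mathcal E(\hat F)\ \ge\ \frac18-\frac1d-C\,\frac{\sqrt N}{\tau}\,e^{-\min(n,d)/40}.
$$

With $n=d$, roughly doubling the width reduces the cost from exponential in the depth to polynomial. This holds whether $m$ is a constant or any fixed power of $d$. The comparison is at equal depth, since a sufficiently deeper thin network can compute this carrier.

## 4. Related Work

Layerwise imitation appears in FitNets (Romero et al., 2015) and MobileBERT (Sun et al., 2020). Zhou et al. (2020) made it a general method and contrasted it with output distillation (Hinton et al., 2015). Their guarantee, like later compression theorems (Wang et al., 2026), shows that a thin network can reproduce a given teacher. It does not show that the teacher was needed.

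The closest results concern $k$-sparse parities. Panigrahi et al. (2024) show that intermediate checkpoints of a teacher can reduce the student's sample complexity relative to one-shot distillation. Gupta and Karmalkar (2025) obtain such a gain from the teacher's hidden layer, so an advantage of intermediate over final outputs was already known in that setting. These comparisons count the student's cost. The teacher still faces the $d^{\Omega(k)}$ statistical query barrier, in which width can be traded against samples, steps and luck (Edelman et al., 2023). In our results the teacher's cost is included, and no polynomial increase in the other resources makes up for the missing width.

Safran and Shamir (2018) exhibit spurious local minima in small networks and observe that extra width alleviates them. Livni et al. (2014) discuss how larger models can evade the hardness of proper learning. Here the small model is recovered efficiently, but among the gradient methods we consider, only by way of the large one. Safran and Lee (2022) and Ren et al. (2023) prove that deeper networks can learn radial functions that shallow networks of polynomial size cannot approximate. Our weaker architecture does approximate the target.

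Abbe and Sandon (2020) and Abbe et al. (2021) show that gradient descent on suitably initialized networks of polynomial size can simulate efficient learning algorithms, in particular all efficient statistical query algorithms. Proposition 1 shows that this universality fails under a width constraint, even for targets close to one neuron.

Our proofs use several known tools:

- the hardness of periodic neurons (Song et al., 2017; Shamir, 2018), through near-orthogonality (Blum et al., 1994);
- comparison with training on random labels (Abbe and Sandon, 2020);
- an easy component that guides gradient descent to a hard target (Daniely and Malach, 2020);
- oscillating radial functions (Eldan and Shamir, 2016) and the counting of linear pieces (Telgarsky, 2016);
- freezing parameters by scaling (Chizat et al., 2019), and the squaring network of Yarotsky (2017).

The new step is to modulate the guiding component by a function that only the wide network can compute. This converts a gap in expressivity into a gap in trainability, for a target that both architectures approximate.

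## 5. Conclusion

Training wide and then narrowing can be exponentially cheaper than every method that learns from noisy gradients of thin networks. No initialization or optimizer in that class can therefore replace the teacher in general. In our examples the extra neurons are needed only to make the gradient informative, which is why they can be removed afterwards. It remains open whether teachers with standard random initializations exhibit a comparable gap, and whether this mechanism operates on natural data.

## References

- Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190, 2021.
- Abbe, E. and Sandon, C. On the universality of deep learning. NeurIPS, 2020.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
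- Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. NeurIPS, 2019.
- Daniely, A. and Malach, E. Learning parities with neural networks. NeurIPS, 2020.
- Edelman, B., Goel, S., Kakade, S., Malach, E., and Zhang, C. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.
- Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. COLT, 2016.
- Gupta, S. and Karmalkar, S. Efficient knowledge distillation via curriculum extraction. arXiv:2503.17494, 2025.
- Hinton, G., Vinyals, O., and Dean, J. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- Livni, R., Shalev-Shwartz, S., and Shamir, O. On the computational efficiency of training neural networks. NeurIPS, 2014.
- Panigrahi, A., Liu, B., Malladi, S., Risteski, A., and Goel, S. Progressive distillation induces an implicit curriculum. arXiv preprint, 2024.
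- Ren, Y., Zhou, M., and Ge, R. Depth separation with multilayer mean-field networks. arXiv:2304.01063, 2023.
- Romero, A., et al. FitNets: hints for thin deep nets. ICLR, 2015.
- Safran, I. and Lee, J. Optimization-based separations for neural networks. COLT, 2022.
- Safran, I. and Shamir, O. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
- Shamir, O. Distribution-specific hardness of learning neural networks. JMLR, 2018.
- Song, L., Vempala, S., Wilmes, J., and Xie, B. On the complexity of learning neural networks. arXiv:1707.04615, 2017.
- Sun, Z., et al. MobileBERT: a compact task-agnostic BERT for resource-limited devices. ACL, 2020.
- Telgarsky, M. Benefits of depth in neural networks. COLT, 2016.
- Wang, H.-Y., Wang, M., and Ziyin, L. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
- Yarotsky, D. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.
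- Zhou, D., Ye, M., Chen, C., Meng, T., Tan, M., Song, X., Le, Q., Liu, Q., and Schuurmans, D. Go wide, then narrow: efficient training of deep thin networks. ICML, 2020. arXiv:2007.00811.

## Appendix A. Preliminaries

Write $\mathbb E_u$ for the average over $U$.

**The carrier.** For $\zeta\sim N(\mu,v)$ and real $j$, the Gaussian integral gives
$$
|\mathbb Ee^{ij\zeta^2}|=(1+4j^2v^2)^{-1/4}\exp\Big(-\frac{2j^2v\mu^2}{1+4j^2v^2}\Big)\le(1+4j^2v^2)^{-1/4}.\tag{3}
$$
Suppose $\chi$ is a function of $r$ linear forms of $x$. Integrating over their orthogonal complement gives, for $R=|x|^2$,
$$
|\mathbb E[e^{ijR}\chi]|\le5^{-(d-r)/4}\|\chi\|,\qquad j=\pm1,\pm2.\tag{4}
$$
For the carrier of Theorem 3 the left side will be zero. So (4), and Lemmas 1–3 below, apply to both tasks.

**Lemma 1.** *Let $(G_u)_{u\in U}$ satisfy $\|G_u\|\le1$ and $|\langle G_u,G_{u'}\rangle|\le Ce^{-d/2}$ for $u\ne u'$. Then, for all $\psi\in L^2$,*
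$$
\mathbb E_u\langle G_u,\psi\rangle^2\le2e^{-d/20}\|\psi\|^2 .
$$
*This applies to $G_u=g_u$.*

*Proof.* The Gram matrix has operator norm at most $1+C|U|e^{-d/2}$, and this bounds $\sum_u\langle G_u,\psi\rangle^2/\|\psi\|^2$. Divide by $|U|$. For the last claim, use $|u\pm u'|\ge1$ and
$$
\langle g_u,g_{u'}\rangle=\tfrac12\big(e^{-d^2|u-u'|^2/2}-e^{-d^2|u+u'|^2/2}\big).\qquad\blacksquare
$$

**Lemma 2.** *Suppose there is a reference oracle, independent of $u$, such that every allowed query satisfies*
$$
\mathbb E_u\,\mathrm{KL}(\text{reference answer}\,\|\,\text{answer under }u)\le K .
$$
*Then every $N$-round learner has $\mathbb E\,\mathcal E(\hat F)\ge\frac18-\frac1d-\sqrt{NK/2}$.*

*Proof.* Let $I(F,u)=\langle f_u,F\rangle^2/\|F\|^2\in[0,1]$, with $I=0$ if $\|F\|\in\{0,\infty\}$. Optimizing over multiples of $F$ gives $\mathcal E(F)\ge\|f_u\|^2-I(F,u)$. By (4), $\langle g_u,h_u\rangle$ is exponentially small, so $\|f_u\|^2\ge\frac18-\frac1{2d}$. By Lemma 1 and $\|h_u\|^2\le1/d$, every fixed $F$ has
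$$
\mathbb E_uI(F,u)\le e^{-d/20}+\frac1{8d}\le\frac1{2d}.
$$

Let $Q_u$ and $Q_0$ be the laws of the transcript, including the learner's randomness, under the true and reference oracles. The chain rule writes $\mathrm{KL}(Q_0\|Q_u)$ as a sum of $N$ one-round divergences averaged under $Q_0$. Since $Q_0$ does not depend on $u$, we get $\mathbb E_u\mathrm{KL}(Q_0\|Q_u)\le NK$. The inequalities of Pinsker and Jensen now give
$$
\mathbb E_u\mathbb E_{Q_u}I(\hat F,u)\le\mathbb E_{Q_0}\mathbb E_uI(\hat F,u)+\mathbb E_u\mathrm{TV}(Q_0,Q_u)\le\frac1{2d}+\sqrt{NK/2}.\qquad\blacksquare
$$

## Appendix B. Proof of Proposition 1

**Population oracle.** A derivative in an entry of $W$ is a function of $(Wx,y)$ times one coordinate of $x$. Every other derivative is a function of $(Wx,y)$. Hence $\psi_1$ depends on at most $m+1$ linear forms. Adding the form $u\cdot x$ and applying (4), we get
$$
|\langle h_u,\psi_1\rangle|\le5^{-(d-m-2)/4}\|\psi_1\|.
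$$
With Lemma 1 this yields
$$
\mathbb E_u\langle f_u,\psi_1\rangle^2\le Ce^{-(d-m)/20}\|\psi_1\|^2.\tag{5}
$$

The true answer has mean $\mathbb E\psi_0+\langle f_u,\psi_1\rangle$. Let the reference answer have mean $\mathbb E\psi_0$ and the same noise. The divergence is $\langle f_u,\psi_1\rangle^2/(2\tau^2\|\psi_1\|^2)$, so (5) and Lemma 2 give (2).

**Stochastic oracle.** Rescale so that $\Gamma=1$. The answer is $Z=M(x,y)+20\,\Xi$, where $M=(\delta x^\top,\delta')$ and $\Xi$ is standard Gaussian. Note that $|M|^2\le|x|^2+1$.

The reference oracle uses a uniform label independent of $x$. Write $\mathbb E_0$ for expectation under it. The true law of $(x,y)$ has density $1+yf_u(x)$ relative to the reference law. Hence the true law of $Z$ has relative density $1+A_u(Z)$, where
$$
A_u(Z)=\mathbb E_0[yf_u(x)\mid Z],\qquad |A_u|\le\tfrac34,\qquad\mathbb E_0A_u=0.
$$
Since $-\log(1+a)\le-a+2a^2$ for $a\ge-\frac34$, the divergence is at most $2\mathbb E_0A_u^2$. We bound the contributions of $h_u$ and $g_u$ separately.

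*The term $h_u$.* Let $V$ be the span of $u$ and the rows of $W$, and write $x=x_V+x_\perp$. Given $(x_V,y)$, the vectors $\delta$ and $\delta'$ are fixed, and $Z$ is a linear observation of $x_\perp$ with Gaussian noise. So given $(x_V,y,Z)$, the vector $x_\perp$ is Gaussian with covariance $vI$, where $v=(1+|\delta|^2/400)^{-1}\ge\frac12$. Applying (3) to each of its coordinates gives
$$
|\mathbb E_0[yh_u\mid Z]|\le2^{-(d-m-1)/4}.
$$

*The term $g_u$.* Let $\pi(z\mid x,y)$ be the conditional density of $Z$ and $\pi_0(z)$ its reference density. Put $\Lambda_z(x,y)=\pi(z\mid x,y)/\pi_0(z)$. Then
$$
\mathbb E_0[yg_u\mid Z=z]=\big\langle g_u,\ \tfrac12\Lambda_z(\cdot,1)-\tfrac12\Lambda_z(\cdot,-1)\big\rangle .
$$
Apply Lemma 1 for each $z$ and integrate against $\pi_0$:
$$
\mathbb E_u\mathbb E_0\big(\mathbb E_0[yg_u\mid Z]\big)^2\le2e^{-d/20}\;\mathbb E_0\!\int\frac{\pi(z\mid x,y)^2}{\pi_0(z)}\,dz .
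$$
Let $(x',y')$ be an independent copy of $(x,y)$. By Jensen's inequality, $1/\pi_0(z)\le\mathbb E_0[1/\pi(z\mid x',y')]$. The last expectation in the display is therefore at most
$$
\mathbb E_0\exp\frac{|M(x,y)-M(x',y')|^2}{400}\le\mathbb E\exp\frac{|x|^2+|x'|^2+2}{200}=e^{0.01}(0.99)^{-d}\le2e^{d/90}.
$$

Combining the two terms, Lemma 2 applies with $K=Ce^{-(d-m)/30}$. $\blacksquare$

**Remark.** For a network with one hidden layer of any width, under the square or logistic loss, $\psi_1$ depends on at most two linear forms. The population bound (2) then holds with $m=1$. Such networks cannot learn this task efficiently either, although one of their neurons nearly represents it.

## Appendix C. Proof of Theorem 2

### C.1 A reduced model

For $p=(\xi,\varphi,\alpha,\beta)\in\mathbb R^{d+3}$, define
$$
F_p=\alpha\sin(R+\xi\cdot x+\varphi)+\beta\sin(\xi\cdot x+\varphi),\qquad L_0(p)=\tfrac12\|F_p-f_u\|^2.
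$$
Let $\Omega=\{|\xi|\le3d,\ |\varphi|,|\alpha|,|\beta|\le1\}$, $T=d^5$ and $\varepsilon=d^{-12}$.

**Lemma 3.** *Let $p_0=0$. Suppose that $|p_{t+1}-p_t+\nabla L_0(p_t)|\le\varepsilon$ whenever $t<T$ and $p_0,\dots,p_t\in\Omega$. Then all iterates lie in $\Omega$, and at time $T$*
$$
|\xi-du|\le2/d,\qquad|\varphi|,\ |\alpha|,\ |\beta-\tfrac12|\le1/d.
$$
*In particular $\|F_{p_T}-\frac12g_u\|=O(1/d)$.*

*Proof.* Write $\Delta=\xi-du=\Delta_\parallel u+\Delta_\perp$ with $\Delta_\perp\perp u$, and put $\kappa=1/(8\sqrt{1+d^2})$. Define
$$
G=\kappa\exp\Big(-\frac{|\Delta_\perp|^2}2-\frac{\Delta_\parallel^2}{2(1+d^2)}\Big),\qquad H=\tfrac14e^{-|\Delta|^2/2},\qquad s=\frac{1-e^{-2|\xi|^2}\cos2\varphi}2 .
$$
Then $s\in[0,1]$ and $|\nabla s|\le2$. Expanding the products of sines and evaluating the Gaussian integrals gives
$$
L_0=\text{const}+\frac{\alpha^2}4+\frac{\beta^2s}2-(\alpha G+\beta H)\cos\varphi+\text{remainder}.\tag{6}
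$$
The function $G$ is the long basin: it has length $d$ in the direction $u$, and so reaches the initial point.

The remainder consists of $\frac14\beta e^{-|\xi+du|^2/2}\cos\varphi$ and a bounded number of terms $\mathbb E[e^{ijR}\chi]$ with $j=\pm1,\pm2$. On $\Omega$, each $\chi$ and each of its directional derivatives in $p$ has norm $O(1)$ and depends on at most three linear forms. By (4), the remainder has gradient at most $e^{-cd}$ on $\Omega\cap\{|\Delta_\parallel|\le d+1\}$. On this set, up to errors of norm $2\varepsilon$, the updates are
$$
\begin{aligned}
\alpha^+&=\tfrac12\alpha+G\cos\varphi,\\
\beta^+&=(1-s)\beta+H\cos\varphi,\\
\varphi^+&=\varphi-(\alpha G+\beta H)\sin\varphi-\tfrac12\beta^2\partial_\varphi s,\\
\Delta_\perp^+&=\big[1-(\alpha G+\beta H)\cos\varphi\big]\Delta_\perp-\tfrac12\beta^2\nabla_\perp s,\\
\Delta_\parallel^+&=\Big[1-\Big(\frac{\alpha G}{1+d^2}+\beta H\Big)\cos\varphi\Big]\Delta_\parallel-\tfrac12\beta^2\partial_\parallel s .
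\end{aligned}
$$

Put $\nu=T\varepsilon=d^{-7}$. Let $t_0$ be the first time at which $|\Delta_\parallel|\le d/2$, possibly infinite. We show by induction that for $t\le T$:

1. $|\varphi|,|\Delta_\perp|\le1/d$ and $|\Delta_\parallel|\le d+1$, with $|\Delta_\parallel|\le d/2+1$ if $t\ge t_0$;
2. $0\le\alpha\le3\kappa$, with $\alpha\ge\kappa/2$ if $t\ge1$;
3. $-2t\varepsilon\le\beta\le1$, with $|\beta|\le3t\varepsilon$ if $t\le t_0$.

These hold at $t=0$, where $\Delta_\parallel=-d$, and they imply $p_t\in\Omega$. Assume them up to time $t<T$.

By item 1, $0.6\kappa\le G\cos\varphi\le\kappa$, because $e^{-1/2}>0.6$. This gives item 2 at time $t+1$.

The lower bound in item 3 follows from $H\cos\varphi\ge0$ and $1-s\in[0,1]$. If $t<t_0$, then $H\le e^{-d^2/8}$, so $|\beta^+|\le|\beta|+3\varepsilon$. If $t\ge t_0$, then $|\xi|\ge d/2-1$, so $s-\frac12$ and $\nabla s$ are exponentially small, and $\beta^+\le0.6+\frac14+2\varepsilon\le1$. This gives item 3. In both cases $\beta^2|\nabla s|\le\nu$.

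In the last three updates, replacing $\beta H$ by $\max(\beta,0)H$ changes the result by at most $\nu$, since $\beta\ge-2\nu$ and $H|\Delta|,H|\varphi|\le\frac14$. Thus in each step, each of $\varphi,\Delta_\perp,\Delta_\parallel$ is multiplied by a number in $[0,1]$ and then perturbed by at most $3\nu$. The perturbations add up to at most $3\nu T=3d^{-2}$. This gives item 1 and closes the induction.

For $t\ge1$, the multiplier of $\Delta_\parallel$ is at most
$$
1-\frac{0.3\kappa^2}{1+d^2}\le1-\frac1{300d^4}.
$$
Hence $|\Delta_\parallel|\le(d+1)e^{-cd}+3d^{-2}\le1/d$ for all $t\ge T/2$. From then on $\beta^+=\frac12\beta+\frac14+O(d^{-2})$, so $\beta=\frac12+O(d^{-2})$ at time $T$. Finally, $3\kappa\le1/d$ and
$$
\|F_p-\tfrac12g_u\|\le|\alpha|+|\beta-\tfrac12|+\tfrac12(|\Delta|+|\varphi|).\qquad\blacksquare
$$

### C.2 Part (a)

Write the teacher's parameters as $\theta=\theta_0+\lambda^2(p,r)$, where $\theta_0$ is the initialization (1). Here $p=(\xi,\varphi,\alpha,\beta)$ is the displacement of $(w_0,b_0,a_1,a_2)$. The vector $r$ collects the other displacements, which we mark with tildes. Gradient descent in $\theta$ with step size $\lambda^4$ is exactly gradient descent in $(p,r)$ with step size $1$, with the gradient errors multiplied by $\lambda^2$.

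Put $\omega_j=q_j\cdot x+\lambda(\tilde w_j\cdot x+\tilde b_j)$ for $j\ge1$. Then $B=\alpha\sin P_1+\beta\sin P_2$, where
$$
P_k=\frac{\sin(\lambda^2(\xi\cdot x+\varphi))}{\lambda^2}+\mathbf 1_{k=1}\sum_{j=1}^d\frac{2(1-\cos\lambda\omega_j)}{\lambda^2}+\lambda^2\Big[\tilde e_k+\sum_{j=0}^d\tilde v_{kj}\sin(w_j\cdot x+b_j)\Big].\tag{7}
$$
Let $p\in\Omega$ and $|r|\le1$. Taylor's theorem for sine and cosine shows that
$$
P_1-(|x|^2+\xi\cdot x+\varphi)\qquad\text{and}\qquad P_2-(\xi\cdot x+\varphi),\tag{8}
$$
together with their first derivatives in $(p,r)$, are bounded by $\lambda d^C(1+|x|)^4$. The constant $C$ does not depend on $\lambda$.

The training loss equals $\frac12\|B-f_u\|^2$ plus a constant. Taking Gaussian moments, its gradient in $(p,r)$ differs from $(\nabla L_0(p),0)$ by at most $\lambda d^C$, and $\|B-F_p\|\le\lambda d^C$. Choose $C_0$ so large that every error of the form $\lambda d^C$ in this appendix is at most $d^{-13}$.

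As long as $p\in\Omega$, each step moves $r$ by at most $\varepsilon$, so $|r|\le T\varepsilon\le1$. Thus the iterates $p_t$ satisfy the hypothesis of Lemma 3, and
$$
\|B_u-\tfrac12g_u\|=O(1/d).\tag{9}
$$
Since $\|f_u-\frac12g_u\|\le1/(4\sqrt d)$, part (a) follows. Also $|B_u|\le|\alpha|+|\beta|\le1$.

### C.3 Part (b)

At $w'=0$, the gradient of the first imitation loss is $-\lambda^{-2}\mathbb E[(P_1+P_2)x]$. By (8) and $\mathbb E[|x|^2x]=0$, the expectation equals $2\xi+O(\lambda d^C)$. So the first step gives $w'=\lambda^2\xi'$ with $|\xi'-du|=O(1/d)$. It follows that $\|\sin P'-g_u\|=O(1/d)$.

By (9), the second step gives
$$
a'=2\langle B_u,\sin P'\rangle+O(d^{-13})=\tfrac12+O(1/d).
$$
Hence $\|S_u-\frac12g_u\|=O(1/d)$, which proves (b).

### C.4 Part (c)

We show that the trained teachers are exponentially close to orthogonal. Estimate (9) is too weak for this, so we work with the exact networks.

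Each $P_k$ is entire in $x$ and real on $\mathbb R^d$. Differentiating (7), for complex $x$ with $|x|\le3\sqrt d$ we get
$$
\nabla_xP_1=\xi+2x+O(\lambda d^C),\qquad\nabla_xP_2=\xi+O(\lambda d^C).
$$
On that ball, the preactivations $P_k^u$ of $B_u$ therefore satisfy $|\nabla P_k^u-du|\le7\sqrt d$.

For $u\ne u'$, the inner product $\langle B_u,B_{u'}\rangle$ is a combination of terms $\mathbb E\cos\Theta$ with $\Theta=P_k^u\pm P_l^{u'}$. The coefficients have total absolute value at most $1$. Fix one term, and let $e$ be the unit vector along $u\pm u'$. Since $|u\pm u'|\ge1$, on the complex ball we have
$$
\operatorname{Re}\partial_e\Theta\ge d-14\sqrt d\ge d/2 .
$$

Write $x=x'+\zeta e$ with $x'\perp e$. The event that $|x'|>2\sqrt d$ or $|\zeta|>2\sqrt d$ has probability at most $Ce^{-d/2}$. Fix a real $x'$ with $|x'|\le2\sqrt d$, and consider the rectangle
$$
|\operatorname{Re}\zeta|\le2\sqrt d,\qquad0\le\operatorname{Im}\zeta\le1 .
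$$
On it, $x'+\zeta e$ stays in the complex ball. Integrating $\partial_e\Theta$ vertically from the real axis gives $\operatorname{Im}\Theta\ge\frac d2\operatorname{Im}\zeta$.

Apply Cauchy's theorem to $e^{i\Theta}e^{-\zeta^2/2}$ on the rectangle. The top side contributes at most $Ce^{-d/2}$, and each vertical side at most $Ce^{-2d}$. Thus $|\mathbb Ee^{i\Theta}|\le Ce^{-d/2}$, and Lemma 1 applies to the family $(B_u)$.

The oracle's answer now has mean $\mathbb E\psi_0+\langle f_u,\psi_1\rangle+\langle B_u,\psi_2\rangle$. Let the reference oracle drop both inner products. By (5) and Lemma 1, the averaged divergence is at most $C\tau^{-2}e^{-(d-m)/20}$. Lemma 2 gives (2). $\blacksquare$

**Remark (cost of the teacher's gradients).** For $p\in\Omega$ and $|r|\le1$, the teacher's vectors $\delta,\delta'$ are bounded by a polynomial in $d$, uniformly in $(x,y)$. So an inverse-polynomial $\tau$ suffices for the population oracle. For the stochastic oracle, a polynomial $\Gamma$ prevents all clipping, and we average polynomially many answers per step. In both cases Chebyshev's inequality and a union bound keep all $d^5$ errors below $d^{-13}$ with probability at least $1-1/d$. The two imitation steps need only polynomially many unlabeled inputs.

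## Appendix D. Proof of Theorem 3

**A thin network for the sine.** We first build a ReLU network $\hat s:\mathbb R\to[-1,1]$ of width 3, with $n_0=O(\log^2d)$ hidden layers, such that
$$
|\hat s-\sin|\le d^{-14},\qquad|\hat s'-\cos|\le d^{-14}\qquad\text{a.e. on }[-2d^2,2d^2].\tag{10}
$$
Its first layer clips the input $z$ to this interval, so $\hat s'=0$ outside it.

Put $\zeta=z-\pi/2$ and $k=\lceil13\log_2d\rceil$. Let $\mathsf T$ be the $k$-fold iterate of $a\mapsto2a^2-1$, which is the Chebyshev polynomial of degree $2^k$. Then $\sin z=\mathsf T(\cos(\zeta/2^k))$, and on $[-1,1]$ we have $|\mathsf T'|\le4^k$ and $|\mathsf T''|\le16^k$.

Replace the inner cosine by $1-\frac12(\zeta/2^k)^2$. This changes its value by at most $\zeta^416^{-k}$ and its derivative by at most $|\zeta|^316^{-k}$, and that derivative is at most $|\zeta|4^{-k}$. So the composition and its derivative change by $O(d^{10}4^{-k})=O(d^{-16})$.

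It remains to implement $k+1$ squarings. Let $\mathrm{zig}_J(a)=\operatorname{dist}(Ja,2\mathbb Z)$. On $[0,1]$,
$$
\mathrm{zig}_J(a)=J\,\mathrm{ReLU}(a)+2J\sum_{i=1}^{J-1}(-1)^i\,\mathrm{ReLU}(a-i/J),\qquad\mathrm{zig}_J\circ\mathrm{zig}_{J'}=\mathrm{zig}_{JJ'} .
$$
The function $|a|-\sum_{i=1}^l4^{-i}\mathrm{zig}_{2^i}(|a|)$ is the piecewise linear interpolant of $a^2$ on $[-1,1]$ with mesh $2^{-l}$ (Yarotsky, 2017). It takes $l+1$ layers of width 3: two units for the zigzag and one for the nonnegative partial sum. It maps $[-1,1]$ into $[0,1]$, and its errors in value and derivative are at most $2^{-l}$.

The exact maps being composed have first and second derivatives at most $4$. By the chain rule, using the interpolant for every square adds an error of at most $C^k2^{-l}$ in value and derivative. Taking $l=O(\log d)$ proves (10). The breakpoints of $\hat s$ inside the interval lie in $\pi/2+\mathbb Q$, so $0$ is not one of them.

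**The carrier.** Put $J=2m+2$ and
$$
R(x_0)=2\pi\,\mathrm{zig}_{J^{n-n_0}}(x_0).
$$
This function has $J^{n-n_0}/2$ periods in $[0,1]$. On each period, $R$ is uniformly distributed on $[0,2\pi]$ and symmetric about the midpoint. Hence on each period, $e^{ijR}$ is orthogonal to all affine functions of $x_0$, for every integer $j\ne0$. In particular the left side of (4) vanishes.

**Part (a).** Each of the first $n-n_0$ layers has $J$ units computing $\mathrm{zig}_J$ and one further unit. In the first layer this unit is $\mathrm{ReLU}(\xi\cdot x+d^2)$, and the later layers copy it. Let $z$ be its value minus $d^2$. The last $n_0$ layers hold two copies of $\hat s$, and a final linear map gives
$$
B=\alpha\,\hat s(R+z)+\beta\,\hat s(z).
$$
The width is $\max(J+1,6)=2m+3$. We train $\xi,\alpha,\beta$ from zero with step size $1$.

On $\Omega$ we have $|\xi\cdot x|\le d^2$, and hence $z=\xi\cdot x$, except with probability $2e^{-d^2/18}$. By (10), the gradient of the square loss differs from that of $L_0$ at $\varphi=0$ by $O(d^{-14})$, and $\|B-F_p\|=O(d^{-14})$. For this carrier $L_0$ is even in $\varphi$ by (6), so $\partial_\varphi L_0=0$ at $\varphi=0$. Lemma 3 therefore applies with $\varphi\equiv0$. It gives (9), and hence (a).

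**Part (b).** The student consists of the chain of copying units and one copy of $\hat s$. Its trainable weights $\xi'$ and $\beta'$ start at zero. One gradient step of size $1$ on
$$
\tfrac12\big\|\mathrm{ReLU}(\xi'\cdot x+d^2)-\mathrm{ReLU}(\xi\cdot x+d^2)\big\|^2
$$
gives $\xi'=\xi+O(e^{-cd})$. As in Appendix C.3, one step of size $2$ on $\frac12\|S-B\|^2$ then gives $\beta'=\frac12+O(1/d)$. So $\|S-\frac12g_u\|=O(1/d)$, and $\mathcal E(S)=O(1/d)$.

**Part (c).** For the square and logistic losses, $\psi_1$ is a constant multiple of a partial derivative $\partial_\theta F$ of the queried network.

Fix $x$ and vary $x_0$. On an interval where the preactivations of a layer are affine, its $m$ units create at most $m+1$ subintervals with constant sign pattern. So $[0,1]$ splits into at most $(m+1)^n$ intervals on whose interiors the whole activation pattern is constant. On each of them, all activations are affine in $x_0$ and all backpropagated factors are constant. Hence $\psi_1$ is affine there.

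A period of $R$ contributes nothing to $\langle h_u,\psi_1\rangle$ unless it has a breakpoint in its interior. For every $x$, such periods have total length at most
$$
\frac{2(m+1)^n}{J^{n-n_0}}=2^{1-n}(2m+2)^{n_0}\le2^{-n/2},
$$
because $n\ge C\log m\log^2d$. The Cauchy–Schwarz inequality gives $|\langle h_u,\psi_1\rangle|\le2^{-n/4}\|\psi_1\|$. With Lemma 1,
$$
\mathbb E_u\langle f_u,\psi_1\rangle^2\le\big(e^{-d/20}+2^{-n/2}\big)\|\psi_1\|^2 .
$$
Use the reference population oracle of Appendix B. Lemma 2 then applies with $K=\tau^{-2}e^{-\min(n,d)/20}$, which proves (c). $\blacksquare$
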